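# The Exact Limits of Certifying a Rate for an Unknown Discrete Memoryless Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner adaptively probes an unknown discrete memoryless channel with known finite alphabets $N$ times, and then announces an input distribution and a rate. On every channel, the rate may exceed the resulting mutual information with probability at most a fixed $\delta\in(0,1/2)$. Tope and Morris bounded the gap between such a rate and capacity by $O(\sqrt{\log\log N\,\log N/N})$. We determine the optimal gap as $N\to\infty$, with its leading constant and limit distribution, for every fixed channel of positive capacity. Let $S$ be the smallest average, over capacity-achieving inputs, of the per-letter standard deviations of the information density. If $S>0$, the optimal gap is asymptotically normal with mean $S\,\Phi^{-1}(1-\delta)/\sqrt N$ and standard deviation $S/\sqrt N$. If $S=0$, it is asymptotically $\ln(\Omega/\delta)\ln N/N$, with $\Omega$ uniform on $(0,1)$. One randomized algorithm, valid at finite $N$, attains both laws without knowing the channel. No valid learner does better, even one designed for that channel. The algorithm's worst-case gap can be kept within any prescribed diverging factor of $N^{-1/2}$, and an example with six inputs and three outputs shows that a diverging factor is unavoidable for learners attaining these laws.**

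Before committing to a code for an unknown channel, a transmitter must gather evidence that the channel supports the code's rate. Tope and Morris [1] asked how quickly a rate backed by such evidence can approach capacity, and gave an upper bound on the gap. This paper finds the exact limit.

Alice and Bob share a discrete memoryless channel (DMC) $W$ with rows $w_x$, $x\in\mathcal X$, each a probability mass function (pmf) on $\mathcal Y$. They know only the sizes $K=|\mathcal X|\ge2$ and $J=|\mathcal Y|\ge2$. We write $uW$ for the output pmf induced by an input pmf $u$, $I(u,W)$ for the mutual information, and $C=C(W)$ for the capacity. All quantities are in nats.

A *learner* makes $N$ probes, choosing each input from the earlier observations and private randomness. It then outputs an input pmf $U$ and a rate $R$. Fix $\delta\in(0,1/2)$. The learner is *$\delta$-valid* if it satisfies the probably approximately correct (PAC) guarantee

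$$\mathbb P_V\{R>I(U,V)\}\le\delta\quad\text{for every channel }V. \tag{1}$$

The channels with $I(U,V)\ge R$ form a compound channel, so a single long code of any rate below $R$ is reliable on all of them [2]. We want the gap $C-R$ to be small.

Let $q$ be the unique capacity-achieving output pmf of $W$, and let $\Pi$ be the set of capacity-achieving inputs. Put $i_x(y)=\ln(w_{y|x}/q_y)$. Let $d_x=D(w_x\|q)$ and $\sigma_x$ be the mean and standard deviation of $i_x$ under $w_x$. The governing constant is

$$S\triangleq\min_{u\in\Pi}\ \langle u,\sigma\rangle=\min_{u\in\Pi}\sum_x u_x\sigma_x. \tag{2}$$

Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. For $C>0$, define a scale and a distribution function by

$$(r_N,\ F(t))\triangleq\begin{cases}\big(1/\sqrt N,\ \ \Phi(t/S-z_\delta)\big),&S>0,\\[2pt] \big(\ln N/N,\ \ \min\{1,\delta e^t\}\big),&S=0.\end{cases} \tag{3}$$

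Our main result is that, for every fixed $W$ with $C>0$ and every $t\ge0$,

$$\lim_{N\to\infty}\ \sup_{\delta\text{-valid learners}}\ \mathbb P_W\{C-R\le t\,r_N\}=F(t), \tag{4}$$

and that one algorithm attains this limit for all such $W$ and $t$. The optimal input need not be unique, and $W$ may have zero entries. When $C=0$, the rate $R=0$ already has zero gap.

Section I discusses previous work and Section II lists the known results we use. Section III gives a worst-case bound on mutual information. Section IV presents the algorithm, and Section V proves the converse. Section VI derives probe counts, examples and a worst-case trade-off. Section VII concludes.

## I. PREVIOUS WORK

Tope and Morris [1], [3] enclose each row of the channel in a divergence sublevel set and use the capacity of the resulting compound channel. The abstract of [3] announces a gap of $O(\sqrt{\log\log N/N})$. The later paper [1] states $O(\sqrt{\log\log N\log N/N})$ and leaves the removal of the factor $\sqrt{\log N}$ as an open question. They study sequential probing in [4].

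Egger et al. [5] show that the plug-in capacity under equal probing has error $O(\log N/\sqrt N)$, and use this to identify the best of several channels. Liu, Zhang and Poor [6] learn a decoding metric and a rate from passive samples, backing off from an estimate by $N^{-\beta}$ with $\beta<1/2$. To our knowledge, neither the optimal constant nor the separate regime $S=0$ has been identified before. Chernoff [7] and Garivier and Kaufmann [8] give instance-optimal sequential tests in a different limit, $\delta\to0$.

We borrow several ideas. Sampling in proportion to standard deviations is due to Neyman [9]. Armstrong [10] showed that adaptive designs cannot beat this allocation for smooth functionals, using a perturbation that is equally informative under every treatment. Our Gaussian converse uses the same device. Capacity need not be smooth when $\Pi$ has several points, a difficulty that Luedtke and van der Laan [11] treat for optimal treatment rules.

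Our certificates use the variational bound of Barber and Agakov [12]. One follows Romano and Wolf [13] in combining finite-sample validity with asymptotic efficiency. The other uses a betting product [14] and the randomized Markov inequality [15]. Lemma III.1 is a version of known angular-distance continuity bounds for entropies [16]. The quadratic decay of mutual information away from $\Pi$ is familiar from dispersion theory [17], [18].

## II. REVIEW OF PRELIMINARY BOUNDS

We use the standard facts [2] that $d_x\le C$ for all $x$, that $I(u,V)\le\sum_xu_xD(v_x\|q)$ for every channel $V$, and that

$$\Delta(u)\triangleq C-I(u,W)=D(uW\|q)+\sum_xu_x(C-d_x). \tag{5}$$

In particular, $q_y>0$ for every output that $W$ can produce.

**Theorem II.1 Multinomial Divergence Bound [19].** *If $\hat w$ is the empirical pmf of $m$ i.i.d. samples from a pmf $w$ on $J$ points, then $\mathbb E\,e^{tD(\hat w\|w)}\le(1-t/m)^{-(J-1)}$ for $0\le t<m$. Hence $\mathbb P\{D(\hat w\|w)>\xi\}\le2^{J-1}e^{-m\xi/2}$.*

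**Theorem II.2 Hoffman's Bound [20].** *For a nonempty polyhedron $\mathcal P=\{u:Au\le b\}$, there is a constant $c$ such that $\operatorname{dist}(u,\mathcal P)\le c\|(Au-b)_+\|$ for all $u$.*

**Theorem II.3 Berry–Esseen Bound [21].** *Let $Z_1,\dots,Z_n$ be i.i.d. with average $\bar Z$, variance $\nu^2>0$ and $|Z_j|\le A$. The distribution function of $\sqrt n(\bar Z-\mathbb EZ_1)/\nu$ differs from $\Phi$ by at most*

$$\frac{\mathbb E|Z_1-\mathbb EZ_1|^3}{2\nu^3\sqrt n}\le\frac{A}{\nu\sqrt n}.$$

**Theorem II.4 Martingale Central Limit Theorem [22].** *For each $N$, let $\phi_1,\dots,\phi_N$ be martingale differences, bounded uniformly in $N$, whose conditional variances sum to $N$. Then $N^{-1/2}\sum_j\phi_j$ converges in law to a standard normal.*

## III. A PAC BOUND ON MUTUAL INFORMATION

This section supplies the algorithm's worst-case safeguard. Put $k=\min\{K,J\}$ and $L=\ln k+2$. For a joint pmf $P$ on $\mathcal X\times\mathcal Y$, write $I(P)$ for its mutual information.

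**Lemma III.1 Continuity.** *The information density of any joint pmf has second moment at most $L^2$. For any joint pmfs $P$ and $Q$,*

$$|I(P)-I(Q)|\le2L\sqrt{D(P\|Q)}.$$

*Proof.* Let $i=\ln\frac{p(X,Y)}{p(X)p(Y)}$ under a joint pmf $p$. For $s\ge0$, summing over the relevant pairs gives $\mathbb P\{i<-s\}\le e^{-s}$. Since $i\le-\ln p(X)$ and $i\le-\ln p(Y)$, we also have $\mathbb P\{i>\ln k+s\}\le e^{-s}$. Integrating both tails gives $\mathbb Ei^2\le\ln^2k+2\ln k+4\le L^2$.

Assume $0<D(P\|Q)<\infty$, and let $\alpha$ be the angle between the unit vectors $\sqrt P$ and $\sqrt Q$. By Jensen's inequality, $D(P\|Q)\ge-2\ln\cos\alpha\ge\alpha^2$.

Join the two vectors by the unit-speed great-circle arc $\psi_t$, $0\le t\le\alpha$. The pmfs $p_t=\psi_t^2$ have constant support for $0<t<\alpha$. If $i_t$ is the information density of $p_t$, the Cauchy–Schwarz inequality gives

$$\Big|\frac{d}{dt}I(p_t)\Big|=\Big|2\sum_{x,y}\dot\psi_t\psi_t\,i_t\Big|\le2\Big(\sum_{x,y}p_t\,i_t^2\Big)^{1/2}\le2L .$$

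Integrating over $t$ completes the proof. □

The lemma also answers the question in [1]. There, $I_L$ minimizes $\sum_xu^-_xD(w^-_x\|v^-)$ over sublevel sets around the empirical pmfs $\hat u,\hat w_x,\hat v$. The constraints include $D(\hat u\|u^-)\le\xi_u$ and $D(\hat w_x\|w_x^-)\le\xi_x$. The rate $R_L$ minimizes $C(W^-)$ under the row constraints.

**Corollary III.2.** *Whenever the true pmfs lie in their sublevel sets,*

$$0\le I(u,W)-I_L\le4L\Big(\xi_u+\sum_x\hat u_x\xi_x\Big)^{1/2},\qquad 0\le C-R_L\le4L\max_x\sqrt{\xi_x}.$$

*With the radii of [1], and equal probing for $R_L$, both gaps are $O(\sqrt{\log\log N/N})$.*

*Proof.* The true pmfs are feasible, so both gaps are nonnegative. The objective defining $I_L$ is at least $I(u^-,W^-)$. By the chain rule, the divergence from the empirical joint pmf to any feasible joint pmf is at most $\xi_u+\sum_x\hat u_x\xi_x$. Apply Lemma III.1 to the minimizer and to the true pmf. For $R_L$, do the same for each fixed input pmf and then maximize. □

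## IV. A PAC BOUND ON CHANNEL CAPACITY

The algorithm uses a short pilot to select a nearly optimal input with small $\langle u,\sigma\rangle$. It spends the remaining probes bounding a single linear functional of the channel, which avoids paying for a confidence region around every row.

---

**Algorithm 1** Two-stage rate certificate

**Input:** $N$, $\delta$, and $\gamma\in(0,1/2]$ with $\gamma N\ge K$. Set

$$m=\lfloor\gamma N/K\rfloor,\quad n=N-Km,\quad\tau=1/\ln N,\quad B=\ln(NJ),\quad\delta_1=(1-\gamma)\delta .$$

1. **Pilot.** Probe each input $m$ times to obtain the empirical channel $\hat W$. Let $\hat\sigma$ be the vector $\sigma$ computed for $\hat W$, and let $u^0$ achieve $C(\hat W)$. Set
$$\xi=\frac2m\Big(J+\ln\frac K{\gamma\delta}\Big),\qquad R_0=C(\hat W)-2L\sqrt\xi .$$

2. **Input.** Let $u$ maximize $I(u,\hat W)-N^{-1/3}\langle u,\hat\sigma\rangle$, and put $\hat s=\langle u,\hat\sigma\rangle$. If $\hat s\le\tau$, replace $u$ by a maximizer of $I(\cdot,\hat W)$ among the pmfs supported on the nonempty set $\{x:\hat\sigma_x\le\tau\}$.

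3. **Score.** Set $\tilde w_{y|x}=(1-1/N)\hat w_{y|x}+1/(NJ)$ and $g(x,y)=\ln\big(\tilde w_{y|x}/(u\tilde W)_y\big)$. Note that $|g|<B$.

4. **If $\hat s>\tau$:** Put $a_x=(\hat s+\tau)/(\hat\sigma_x+\tau)$ and $b_x=\sum_y\hat w_{y|x}g(x,y)$. Make $n$ probes with inputs drawn i.i.d. from the pmf $(u_x/a_x)_x$. Let $Z_j=a_{X_j}\big(g(X_j,Y_j)-b_{X_j}\big)$, with average $\bar Z$. Set
$$A=2B\Big(1+\frac{\hat s}\tau\Big),\quad\hat\nu^2=\frac1n\sum_jZ_j^2+A^2\sqrt{\frac{\ln N}n},\quad\eta=\frac1{N^2}+\tau^2+\frac A{\tau^2\sqrt n}.$$
If $\eta\ge\delta_1$, set $R_1=0$. Otherwise set $z=\Phi^{-1}(1-\delta_1+\eta)$ and
$$R_1=\langle u,b\rangle+\bar Z-(z\hat\nu+\tau)/\sqrt n .$$

5. **If $\hat s\le\tau$:** Make $n$ probes with inputs drawn i.i.d. from $u$. Draw an independent $\Omega$ uniform on $(0,1)$. Set
$$M=\prod_j\big(B+g(X_j,Y_j)\big)^{1/n},\qquad R_1=M(\delta_1/\Omega)^{1/n}-B .$$

**Output:** whichever of $(u^0,R_0)$ and $(u,R_1)$ has the larger rate, with a negative rate replaced by $0$.

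---

**Theorem IV.1 Achievability.**

*(a) Algorithm 1 is $\delta$-valid for every admissible $N$ and $\gamma$. On every channel, with probability at least $1-\gamma\delta$,*

$$C-R\le8L\sqrt{\frac{K\big(J+\ln(K/(\gamma\delta))\big)}{\gamma N}}. \tag{6}$$

*(b) Suppose $\gamma=\gamma_N\to0$ and $\gamma_N\ln N\to\infty$. Then, for every fixed $W$ with $C>0$ and every real $t$,*

$$\mathbb P_W\{C-R\le t\,r_N\}\to F(t).$$

Given any $\omega_N\to\infty$, take $\gamma_N=1/\min\{\omega_N,\sqrt{\ln N}\}$ for large $N$. Then (b) holds, and (6) is $O(\omega_N/\sqrt N)$ uniformly over channels.

*Proof of (a).* Let $V$ be the true channel. By Theorem II.1 and a union bound, $D(\hat w_x\|v_x)\le\xi$ for all $x$ with probability at least $1-\gamma\delta$. On this event, Lemma III.1 gives $|I(u',V)-I(u',\hat W)|\le2L\sqrt\xi$ for every $u'$. Thus $R_0\le I(u^0,V)$ and $C(V)-R_0\le4L\sqrt\xi$. Since $m\ge\gamma N/(2K)$, this proves (6).

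Now condition on the pilot, and put $\mu=\sum_{x,y}u_xv_{y|x}g(x,y)$. Expanding the logarithms gives

$$I(u,V)-\mu=\sum_xu_xD(v_x\|\tilde w_x)-D(uV\|u\tilde W)\ge0, \tag{7}$$

where the inequality is data processing. It therefore suffices to show that $\mathbb P\{R_1>\mu\}\le\delta_1$, apart from the trivially valid case where Step 4 sets $R_1=0$.

In Step 4, the $Z_j$ are i.i.d. with $|Z_j|\le A$ and mean $\mu-\langle u,b\rangle$. Let $\nu^2$ be their variance. Hoeffding's inequality for the $Z_j^2$ gives $\mathbb P\{\hat\nu<\nu\}\le N^{-2}$. Since $z>0$, outside this event $R_1>\mu$ implies

$$\sqrt n(\bar Z-\mathbb EZ_1)>z\nu+\tau .$$

If $\nu\le\tau^2$, Chebyshev's inequality bounds the probability of this by $\tau^2$. If $\nu>\tau^2$, Theorem II.3 bounds it by $\delta_1-\eta+A/(\tau^2\sqrt n)$. In both cases the total is at most $\delta_1$.

In Step 5, independence gives $\mathbb EM^n=(B+\mu)^n>0$. Hence

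$$\mathbb P\{R_1>\mu\}=\mathbb P\Big\{\Omega<\frac{\delta_1M^n}{(B+\mu)^n}\Big\}\le\delta_1 .$$

A union bound over the two certificates proves (1). □

Part (b) needs the selected input to lose much less than $r_N$ in mutual information, although the pilot estimates $W$ only to an accuracy coarser than $N^{-1/2}$.

**Lemma IV.2 Stability.** *Fix $W$. Let $W'$ be a channel with the same zero entries, with capacity-achieving output $q'$ and standard deviations $\sigma'$. Put $\rho=\|W'-W\|$. For $\lambda\ge0$, let $u'$ maximize $I(u,W')-\lambda\langle u,\sigma'\rangle$. As $\rho+\lambda\to0$, with constants depending only on $W$:*

*(i) $\Delta(u')=O((\rho+\lambda)^2)$ and $\|u'W-q\|=O(\rho+\lambda)$;*

*(ii) $q'=q+O(\rho)$ and $\sigma'=\sigma+O(\rho)$;*

*(iii) if $\lambda>0$, then $\langle u',\sigma'\rangle=S+O(\lambda+\rho/\lambda)$.*

*Proof.* Discard the outputs that $W$ cannot produce. By (5), $\Pi$ is the polytope of pmfs with $uW=q$ and $\sum_xu_x(C-d_x)=0$. Theorem II.2, Pinsker's inequality and $\Delta\le C$ give, for every pmf $u$,

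$$\operatorname{dist}(u,\Pi)\le c\sqrt{\Delta(u)}. \tag{8}$$

The vector $\sigma'$ stays bounded. Indeed, $D(w'_x\|q')\le\ln J$ and the nonzero entries of $W'$ stay away from zero, which keeps $q'$ away from zero.

Put $f(u)=I(u,W')-I(u,W)$. By uniform continuity $\sup|f|\to0$, so $\Delta(u')\to0$. Thus $u'$ eventually lies in the convex set $\mathcal U=\{u:uW\ge q/2\}$, which contains $\Pi$. On $\mathcal U$, the function

$$I(u,W')=H(uW')-\sum_xu_xH(w'_x)$$

is jointly smooth in $u$ and the nonzero entries of $W'$. Hence $f$ and its gradient are $O(\rho)$ on $\mathcal U$.

Let $\bar u$ be the point of $\Pi$ nearest to $u'$. The optimality of $u'$ and (8) give

$$\Delta(u')\le f(u')-f(\bar u)+\lambda\langle\bar u-u',\sigma'\rangle\le O(\rho+\lambda)\sqrt{\Delta(u')} .$$

With (5) and Pinsker's inequality, this proves (i). It also gives $\|u'-\bar u\|=O(\rho+\lambda)$.

Taking $\lambda=0$ in (i) gives $q'=u'W'=q+O(\rho)$. Next, $\sigma_x$ is the Euclidean norm of the vector with entries

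$$\sqrt{w_{y|x}w_{y'|x}/2}\,\big(i_x(y)-i_x(y')\big),$$

indexed by pairs $y,y'$ in the support of $w_x$. Each entry changes by $O(\rho)$, which proves (ii).

For (iii), we have $\langle u',\sigma'\rangle\ge\langle\bar u,\sigma\rangle-O(\rho+\lambda)\ge S-O(\rho+\lambda)$. Conversely, if $u^*\in\Pi$ attains $S$, then

$$\lambda\langle u'-u^*,\sigma'\rangle\le I(u',W')-I(u^*,W')\le f(u')-f(u^*)=O(\rho).$$

Together with (ii), this proves (iii). □

*Proof of Theorem IV.1(b).* The assumptions give $n/N\to1$ and $1/m=o(\ln N/N)$. With probability tending to one, $\hat W$ has the same zero entries as $W$, and we work on this event. Moments of the second-stage samples are conditional on the pilot.

We have $\|\hat W-W\|=O_P(m^{-1/2})$. Since $\tilde w_x\ge(1-1/N)\hat w_x$, it follows that $D(w_x\|\tilde w_x)=O_P(1/m)$. Then (7) gives

$$0\le C-\mu\le\Delta(u)+O_P(1/m). \tag{9}$$

Lemma IV.2(iii) gives $\hat s=S+o_P(N^{-1/7})$. So, with probability tending to one, the algorithm takes Step 4 if $S>0$ and Step 5 if $S=0$.

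Lemma III.1 gives $C(\hat W)=C+O_P(m^{-1/2})$, while $m\xi\to\infty$. Hence $\sqrt N(C-R_0)\to\infty$ in probability, and it suffices to prove the limit law for $R_1$.

*Case $S>0$.* Lemma IV.2(i) and (9) give $C-\mu=O_P(N^{-2/3})$. On the support of $W$, we also have $g(x,y)=i_x(y)+O_P(N^{-1/3})$. Thus $b_x=d_x+O_P(N^{-1/3})$, so $\mathbb EZ_1=o_P(1)$ and

$$\mathbb EZ_1^2=\sum_xu_xa_x\big(\sigma_x^2+O_P(N^{-1/3})\big).$$

Here $a_x=O_P(\ln N)$, and $a_x\to S/\sigma_x$ in probability whenever $\sigma_x>0$. Therefore

$$\mathbb EZ_1^2=S\langle u,\sigma\rangle+o_P(1)=S^2+o_P(1).$$

Because $A=O_P(\ln^2N)$, we obtain $\eta\to0$, $z\to z_\delta$, $\nu\to S$ and $\hat\nu\to S$ in probability. Finally,

$$\sqrt n(C-R_1)=\sqrt n(C-\mu)-\sqrt n(\bar Z-\mathbb EZ_1)+z\hat\nu+\tau .$$

By Theorem II.3, this converges in law to $S(z_\delta-G)$ with $G$ standard normal. Its distribution function is $F$.

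*Case $S=0$.* By Lemma IV.2(ii), the set $\{x:\hat\sigma_x\le\tau\}$ equals $\mathcal X_0=\{x:\sigma_x=0\}$ with probability tending to one. Some member of $\Pi$ is supported on $\mathcal X_0$, so restricting $W$ to $\mathcal X_0$ changes neither $C$ nor $q$. Apply Lemma IV.2(i) to the restricted channel with $\lambda=0$. With (5) and (9), it gives

$$C-\mu=O_P(1/m),\qquad\sum_xu_x(C-d_x)=O_P(1/m),\qquad\|uW-q\|=O_P(m^{-1/2}).$$

For $x\in\mathcal X_0$, the function $i_x$ equals $d_x$ on the support of $w_x$. On that support, $g(x,y)=d_x+O_P(m^{-1/2})$.

Put $Z'_j=g(X_j,Y_j)-C$. With probability tending to one, these variables are bounded by $C+1$. Their mean is $O_P(1/m)$. So is their second moment, because $(C-d_x)^2\le C(C-d_x)$. Since $n\ge m$, the sample averages of $Z'_j$ and $(Z'_j)^2$ are both $O_P(1/m)$.

Put $B'=B+C\sim\ln N$. Using $|\ln(1+s)-s|\le s^2$ for $|s|\le1/2$,

$$\ln M=\ln B'+\frac1n\sum_j\ln\Big(1+\frac{Z'_j}{B'}\Big)=\ln B'+O_P\Big(\frac1{mB'}\Big).$$

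Consequently,

$$C-R_1=\frac{B'}n\ln\frac\Omega{\delta_1}+O_P(1/m).$$

As $1/m=o(\ln N/N)$, the ratio $(C-R_1)/r_N$ converges in law to $\ln(\Omega/\delta)$. Its distribution function is $F$. □

## V. A CONVERSE FOR EVERY PROBING STRATEGY

**Theorem V.1 Converse.** *Fix $W$ with $C>0$. Every sequence of $\delta$-valid learners satisfies, for every $t\ge0$,*

$$\limsup_{N\to\infty}\mathbb P_W\{C-R\le t\,r_N\}\le F(t).$$

The learners may be designed with knowledge of $W$. Together with Theorem IV.1, this proves (4).

*Proof.* Let $E_N=\{C-R\le tr_N\}$. If a channel $V$ has $C(V)<C-tr_N$, then (1) gives $\mathbb P_V(E_N)\le\delta$. We construct such channels that are hard to distinguish from $W$.

For $\sigma_x>0$, put $\phi_x=(i_x-d_x)/\sigma_x$ on the support of $w_x$. For small $|\theta|$, define the channel $W^\theta$ by $w^\theta_{y|x}=w_{y|x}(1-\theta\phi_x(y))$, leaving the rows with $\sigma_x=0$ unchanged. For every $x$,

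$$D(w_x\|w_x^\theta)=O(\theta^2),\qquad D(w^\theta_x\|q)=d_x-\theta\sigma_x+O(\theta^2). \tag{10}$$

*Case $S>0$.* Take $h>t/S$, $\theta=h/\sqrt N$ and $V=W^\theta$. Let $u^\theta$ achieve $C(V)$. By continuity, every limit point of $u^\theta$ lies in $\Pi$. Hence

$$C(V)\le\sum_xu_x^\theta D(w_x^\theta\|q)\le C-\theta\langle u^\theta,\sigma\rangle+O(\theta^2)\le C-\theta S+o(\theta). \tag{11}$$

So $\mathbb P_V(E_N)\le\delta$ for large $N$.

To make all probes equally informative, attach to each probe of a letter with $\sigma_x=0$ an independent sign $\zeta$, which the learner ignores. Let the sign be fair under $W$ and have probabilities $(1-\theta\zeta)/2$ under $V$. Define $\phi_j=\phi_{X_j}(Y_j)$ if $\sigma_{X_j}>0$, and $\phi_j=\zeta_j$ otherwise.

Under $W$, the $\phi_j$ are bounded martingale differences with conditional variance exactly one, whatever the probing strategy. The log-likelihood ratio of the augmented observations is

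$$\Lambda_N=\sum_j\ln(1-\theta\phi_j)=-\theta\sum_j\phi_j-\frac{\theta^2}2\sum_j\phi_j^2+O(N\theta^3).$$

Chebyshev's inequality gives $N^{-1}\sum_j\phi_j^2\to1$ in probability. By Theorem II.4, $\Lambda_N$ converges in law to $-hG-h^2/2$, with $G$ standard normal. For every $c>0$,

$$\mathbb P_W(E_N)\le c\,\mathbb P_V(E_N)+\mathbb E_W\big(1-ce^{\Lambda_N}\big)_+ .$$

Choose $c=e^{hz_\delta-h^2/2}$. The last integrand is a bounded continuous function of $\Lambda_N$. In the limit it is positive exactly when $G>z_\delta-h$, and its expectation is $\Phi(h-z_\delta)-c\delta$. Thus $\limsup\mathbb P_W(E_N)\le\Phi(h-z_\delta)$. Now let $h\downarrow t/S$.

*Case $S=0$.* Take $h>t$, $\kappa=h/N$ and $\theta=N^{-2/3}$. Call a letter *flat* if $\sigma_x=0$ and $d_x=C$. A flat letter has $w_{y|x}=e^Cq_y$ on its support $\mathcal Y_x$, so $q(\mathcal Y_x)=e^{-C}<1$. Form $V$ from $W^\theta$ by replacing each flat row with

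$$v_x=(1-\kappa)w_x+\kappa\,q(\,\cdot\mid\mathcal Y\setminus\mathcal Y_x).$$

For these rows,

$$D(v_x\|q)=(1-\kappa)\big(C+\ln(1-\kappa)\big)+\kappa\ln\frac\kappa{1-e^{-C}}=C-(h+o(1))\frac{\ln N}N .$$

By (10), every other row has $D(v_x\|q)\le C-c'\theta$ for some $c'>0$ and all large $N$. Since $C(V)\le\max_xD(v_x\|q)$, we get $\mathbb P_V(E_N)\le\delta$ for large $N$.

By the chain rule, the laws of the observations under $W$ and $W^\theta$ have divergence $O(N\theta^2)\to0$. Their total variation distance therefore vanishes. Let $T$ be the number of probes of flat letters. On observations possible under $W^\theta$, the likelihood ratio of $V$ to $W^\theta$ is $(1-\kappa)^T$. Hence

$$\delta\ge\mathbb E_{W^\theta}\big[\mathbf 1_{E_N}(1-\kappa)^T\big]=\mathbb E_W\big[\mathbf 1_{E_N}e^{-hT/N}\big]+o(1). \tag{12}$$

Since $T\le N$, we obtain $\limsup\mathbb P_W(E_N)\le\delta e^h$. Now let $h\downarrow t$. □

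## VI. RESULTS

We first determine how many probes are needed to certify a rate near capacity.

**Corollary VI.1 Number of Probes.** *Fix $W$ with $C>0$, and fix $0<\beta<1-\delta$. Let $N^*(\varepsilon)$ be the least $N$ for which some $\delta$-valid learner has $\mathbb P_W\{R\ge C-\varepsilon\}\ge1-\beta$. As $\varepsilon\to0$,*

$$N^*(\varepsilon)\sim\begin{cases}S^2(z_\delta+z_\beta)^2/\varepsilon^2,&S>0,\\[2pt]\ln\!\big(\tfrac{1-\beta}\delta\big)\,\ln(1/\varepsilon)/\varepsilon,&S=0.\end{cases}$$

*Proof.* For $t>0$, take $N=\lceil t^2/\varepsilon^2\rceil$ or $N=\lceil t\ln(1/\varepsilon)/\varepsilon\rceil$, respectively. Then $\varepsilon/r_N\to t$, so by (4) and the continuity of $F$, the best success probability tends to $F(t)$. That probability is nondecreasing in $N$, since extra probes can be ignored. Solving $F(t)=1-\beta$ gives the result. □

Jensen's inequality and Lemma III.1 give

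$$S^2\le\min_{u\in\Pi}\sum_xu_x\sigma_x^2\le L^2 .$$

The middle quantity is the minimal channel dispersion [17], and it vanishes exactly when $S$ does. So $S$ grows at most logarithmically with the smaller alphabet. This order is attained by the $K$-ary erasure channel with erasure probability $1/2$, for which $S=\frac12\ln K$.

Probing every input equally often can be strictly suboptimal.

**Corollary VI.2 Equal Probing.** *Suppose $S>0$. For learners that probe each input exactly $N/K$ times, Theorem V.1 holds with $S$ replaced by*

$$S_{\rm eq}=\Big(K\min_{u\in\Pi}\sum_xu_x^2\sigma_x^2\Big)^{1/2}\ge S .$$

*Proof.* The inequality is Cauchy–Schwarz. Let $u^*$ attain the minimum and put $c_x=Ku^*_x\sigma_x/S_{\rm eq}$. Repeat the first case of the converse with $\theta c_x$ in place of $\theta$ for letter $x$. The conditional variances $c_{X_j}^2$ sum to $N$. First-order optimality of $u^*$ gives $\sum_xu_xc_x\sigma_x\ge S_{\rm eq}$ on $\Pi$, so (11) holds with $S_{\rm eq}$. The rest of the proof is unchanged. □

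For example, the Z-channel with rows $(1,0)$ and $(\frac12,\frac12)$ has $\Pi=\{(\frac35,\frac25)\}$ and $\sigma=(0,\ln2)$. Thus $S=\frac25\ln2$ and $S_{\rm eq}^2=2S^2$. Any method based on equal probing asymptotically needs at least twice the optimal number of probes.

Finally, with constant $\gamma$, the bound (6) is $O(N^{-1/2})$, whereas attaining the exact law required $\gamma_N\to0$. No algorithm can in general have both properties.

**Theorem VI.3 Worst-Case Trade-Off.** *For $K=6$ and $J=3$, there is a channel $W$ with the following property. If a sequence of $\delta$-valid learners satisfies $\mathbb P_W\{C-R\le tr_N\}\to F(t)$ for all real $t$, then for every constant $c$,*

$$\sup_V\ \mathbb P_V\{C(V)-R>c/\sqrt N\}\to1 .$$

*Proof.* Choose $p\in(0,1/3)$ so that $(1-2p,p,p)$ has entropy $\ln2$. Let the rows of $W$ be the three cyclic shifts of $(\frac12,\frac12,0)$ and the three cyclic shifts of $(1-2p,p,p)$. Then $q$ is uniform, $C=\ln\frac32$ and $S=0$. The first three letters are flat. The last three share a standard deviation $\bar\sigma>0$.

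For $t=\ln(1/\delta)$, the hypothesis gives $\mathbb P_W(E_N)\to1$. So (12) gives $\limsup\mathbb E_We^{-hT/N}\le\delta$ for every $h>t$. Since $e^{-hT/N}\ge e^{-h}\big(1+h(1-T/N)\big)$,

$$\limsup_N\ \mathbb E_W[1-T/N]\le(\delta e^h-1)/h .$$

Letting $h\downarrow t$ shows that $\mathbb E_W[N-T]=o(N)$.

Now take $V=W^\theta$ with $\theta=-h'/\sqrt N$, where $h'>0$ and $h'\bar\sigma>c$. The uniform input on the last three letters still has a uniform output. By (10),

$$C(V)\ge C+h'\bar\sigma/\sqrt N-O(1/N).$$

The divergence between the laws of the observations under $W$ and $V$ is $\mathbb E_W[N-T]\cdot O(1/N)\to0$. The hypothesis gives $\sqrt N(R-C)\to0$ in probability under $W$, so the same holds under $V$. Hence $\mathbb P_V\{C(V)-R>c/\sqrt N\}\to1$. □

## VII. CONCLUSIONS AND FUTURE WORK

For every fixed DMC of positive capacity and every fixed $\delta\in(0,1/2)$, we determined the optimal limit law of the gap between a certified rate and capacity. Its scale is $N^{-1/2}$ when the minimal dispersion is positive and $\ln N/N$ when it is zero. To leading order, the whole cost lies in verification: Algorithm 1 matches a converse that also covers learners designed for the channel.

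The validity guarantee and the bound (6) hold at finite $N$. The limit laws are pointwise in the channel, and we give no rate of convergence for them. The tuning was chosen for short proofs, and Step 4 may improve on the pilot only for very large $N$. Better tuning, higher-order terms, and the corresponding limits under data-dependent stopping remain to be studied.

## REFERENCES

[1] M. A. Tope and J. M. Morris, "On the limits of learning a discrete memoryless communication channel," *IEEE MILCOM*, pp. 222–228, 2022.

[2] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[3] M. A. Tope and J. M. Morris, "A PAC-bound on the channel capacity of an observed discrete memoryless channel," *CISS*, 2021.

[4] M. A. Tope and J. M. Morris, "Near-optimal sampling to optimize communication over discrete memoryless channels," *CISS*, 2023.

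[5] M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger, "Maximal-capacity discrete memoryless channel identification," arXiv:2401.10204, 2024.

[6] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[7] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[8] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

[9] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, vol. 97, 1934.

[10] T. B. Armstrong, "Asymptotic efficiency bounds for a class of experimental designs," arXiv:2205.02726, 2022.

[11] A. R. Luedtke and M. J. van der Laan, "Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy," *Ann. Statist.*, vol. 44, 2016.

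[12] D. Barber and F. Agakov, "The IM algorithm: A variational approach to information maximization," *NIPS*, 2003.

[13] J. P. Romano and M. Wolf, "Finite sample nonparametric inference and large sample efficiency," *Ann. Statist.*, vol. 28, 2000.

[14] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. B*, vol. 86, 2024.

[15] A. Ramdas and T. Manole, "Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities," preprint, 2023.

[16] M. L. Liu, F. Kanitschar, A. Arqand, and E. Y.-Z. Tan, "Lipschitz continuity of quantum-classical conditional entropies with respect to angular distance, and related properties of angular distance," preprint, 2022.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] M. X. Cao and M. Tomamichel, "Comments on 'Channel coding rate in the finite blocklength regime': On the quadratic decaying property of the information rate function," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

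[19] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, vol. 66, 2020, Theorem I.3.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[21] V. Korolev and I. Shevtsova, "An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums," *Scand. Actuar. J.*, 2012.

[22] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980, Ch. 3.
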